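\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ns}{\mathcal{N}_s}
\newcommand{\As}{\mathcal{A}_s}
\newcommand{\Cand}{\mathcal{C}}

\begin{document}

\title{A Short Convergence Proof for Sample Greedy Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the sample greedy gossip algorithm of Shin, He and Tsourdos for asynchronous averaging over a fixed, connected, undirected network. In this algorithm, a waking node averages with the most dissimilar of its randomly activated neighbours, or with a uniformly chosen neighbour if none is active. We observe that the neighbour with the smallest activation label can serve as that uniform choice. The two cases then become one maximisation over a set that grows with the activation probability. This inclusion of sets replaces the subset counting, binomial identities and differentiation of the original analysis. It yields the bound on the $\epsilon$-averaging time with the original constants, taken at the worst initial state and necessarily rounded up to an integer. It also gives almost sure convergence, monotonicity of the expected one-step error reduction, and the comparison with the bounds for randomised and greedy gossip.
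\end{abstract}

\begin{IEEEkeywords}
Distributed averaging, Sample greedy gossip, Averaging time, Monotone coupling
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Networks of sensors or robots often need the average of values held by their members, although each member can talk only to its neighbours. Gossip algorithms compute this average by letting one pair of neighbours at a time replace their values by their mean. The number of iterations required depends on how the pairs are chosen.

In randomised gossip (RG), analysed by Boyd \emph{et al.} \cite{boyd}, a random node wakes up and picks a random neighbour. The averaging time is then controlled by the second largest eigenvalue of the expected update matrix. In the greedy gossip (GG) of \"Ustebay \emph{et al.} \cite{ustebay}, the waking node picks the neighbour whose value differs most from its own. Each step removes at least as much error, but the node must know all neighbouring values. Shin, He and Tsourdos \cite{shin} interpolated between the two by activating each neighbour with probability $p$ and choosing greedily among the active ones. They called the method sample greedy gossip (SGG) and later applied it to distributed Kalman filtering \cite{shinKF}. The main result of \cite{shin}, its Theorem 3, bounds the $\epsilon$-averaging time of SGG by the RG bound with a nonnegative correction subtracted from the eigenvalue.

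Most of the work in \cite{shin} concerns the expected maximum over the random active set. This expectation is expanded over all subsets of a neighbourhood, with a separate term for the empty set. It is compared with RG by counting the subsets that contain a given node and summing binomial weights. Its monotonicity in $p$ takes a second calculation, which differentiates the expansion and splits it at the mean sample size. Related calculations appear for the sampling Kaczmarz--Motzkin method, whose connection with greedy gossip was noted by Loizou and Richt\'arik \cite{loizou}. For samples of a prescribed size, De Loera, Haddock and Needell \cite{deloera} use order statistics with binomial weights, and Haddock and Ma \cite{haddock} sum over all subsets of that size.

This paper shows that the expected maximum never has to be evaluated. We start from the coupling by uniform labels that is standard in percolation theory \cite{grimmett}. That coupling alone is insufficient, because the expected progress of SGG is not an increasing function of the active set: one poor active neighbour is worse than the uniform choice made when none is active. Our contribution is to make this uniform choice with the same labels, by taking the neighbour whose label is smallest. This neighbour is a candidate for every $p$, so an SGG step does at least as well as an RG step from the same state in every outcome. The remaining ingredients are known, and we reprove them: the spectral estimate is from \cite{boyd}, and the passage from a one-step gain over RG to an averaging time follows \cite{ustebay}.

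We prove all four theorems of \cite{shin}, under the same numbering and in the same asynchronous model on a connected graph. The printed statements need some corrections, including the rounding of an iteration count; Remarks \ref{rem:equality} and \ref{rem:reading} give the details. Sec.~\ref{sec:alg} reformulates the algorithm, Sec.~\ref{sec:conv} proves the theorems, and Sec.~\ref{sec:concl} concludes.

\section{Algorithm Reformulation}
\label{sec:alg}

This section recalls SGG and rewrites it without a case distinction. Let $\mathcal{G}$ be a fixed, connected, undirected graph on the nodes $1,\dots,N$, where $N\ge3$.\footnote{For $N=2$, the first iteration produces the exact average.} Let $\Ns$ be the set of neighbours of $s$, excluding $s$, and let $a(l)\in\mathbb{R}^N$ be the vector of node values after $l$ iterations.

Every iteration uses fresh randomness. A uniformly chosen node $s$ wakes up, and its neighbours $t$ draw independent labels $q_t$, uniform on $(0,1)$. For the activation probability $p\in[0,1]$, the active set is
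\[
\As=\{t\in\Ns: q_t\le p\}.
\]
If $\As\ne\emptyset$, the partner $t$ is a member of $\As$ that maximises $|a_s(l-1)-a_t(l-1)|$, with ties resolved by any fixed, possibly randomised, rule. If $\As=\emptyset$, the partner is uniform on $\Ns$. The update is
\begin{equation}\label{eq:update}
a_s(l)=a_t(l)=\tfrac12\left[a_s(l-1)+a_t(l-1)\right],
\end{equation}
and the other values are unchanged. The cases $p=0$ and $p=1$ are RG and GG.

Now let $r$ be the neighbour with the smallest label, which is almost surely unique, and define the candidate set
\[
\Cand_p=\As\cup\{r\}.
\]
Using the same node $s$ and the same labels for all activation probabilities, we have
\begin{equation}\label{eq:nested}
\{r\}=\Cand_0\subseteq\Cand_p\subseteq\Cand_{p'}\subseteq\Cand_1=\Ns
\qquad(0\le p\le p'\le1).
\end{equation}

\begin{lemma}\label{lem:same}
Greedy selection from $\Cand_p$, as in Algorithm \ref{alg:sgg}, produces a process with the same distribution as SGG.
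\end{lemma}

\begin{proof}
If any label is at most $p$, then so is the smallest, and $\Cand_p=\As$. Otherwise $\Cand_p=\{r\}$. The event that all labels exceed $p$ is invariant under permuting the labels. Hence, given $s$ and this event, $r$ is uniform on $\Ns$.
\end{proof}

\begin{algorithm}
\caption{Sample greedy gossip, equivalent form}\label{alg:sgg}
\begin{algorithmic}[1]
\For{$l=1,2,\dots$}
\State Draw a uniform node $s$ and independent uniform labels $q_t$, $t\in\Ns$
\State $\Cand_p\gets\{t\in\Ns:q_t\le p\}\cup\{\arg\min_{t\in\Ns}q_t\}$
\State Apply Eq.~\eqref{eq:update} with a node $t\in\Cand_p$ that maximises $|a_s(l-1)-a_t(l-1)|$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:conv}

This section derives the convergence theory of SGG from Eq.~\eqref{eq:nested}. For $x\in\mathbb{R}^N$, let $\bar x$ be the constant vector with the same mean as $x$, and put
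\[
V(x)=\|x-\bar x\|^2,\qquad
g_{st}(x)=\tfrac12(x_s-x_t)^2,\qquad
D_p(x)=\E\Big[\max_{t\in\Cand_p}g_{st}(x)\Big],
\]
where the expectation is over $s$ and the labels. The initial state $a(0)$ is deterministic. We write $\bar a=\overline{a(0)}$ and $e_l=\E\|a(l)-\bar a\|^2$. Since averaging preserves the mean, $e_l=\E[V(a(l))]$.

\subsection{Asymptotic Convergence Analysis}

Let $W_{st}$ be the matrix that averages coordinates $s$ and $t$. Then $\overline W=\E[W_{sr}]$ is the expected update matrix of RG. It is symmetric, and we denote its second largest eigenvalue by $\lambda_2$.

\begin{theorem}\label{thm:conv}
We have $0\le\lambda_2<1$. For every $p\in[0,1]$ and every $a(0)$, SGG satisfies $e_l\le\lambda_2^{\,l}e_0$, and $a(l)\to\bar a$ in mean square and almost surely.
\end{theorem}

\begin{proof}
Averaging coordinates $s$ and $t$ lowers both $\|x\|^2$ and $V(x)=\|x\|^2-\|\bar x\|^2$ by
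\[
x_s^2+x_t^2-\tfrac12(x_s+x_t)^2=g_{st}(x).
\]
Lemma \ref{lem:same} and the inclusion $\Cand_0\subseteq\Cand_p$ therefore give
\begin{equation}\label{eq:step}
\E\left[V(a(l))\mid a(l-1)=x\right]=V(x)-D_p(x),
\qquad D_p(x)\ge D_0(x).
\end{equation}

Each $W_{sr}$ is an orthogonal projection, so
\[
y^T\overline Wy=\E\|W_{sr}y\|^2=\|y\|^2-D_0(y)\qquad(y\in\mathbb{R}^N).
\]
RG selects every edge with positive probability and $\mathcal{G}$ is connected, so $D_0(y)=0$ exactly when $y$ is constant. Thus the eigenvalues of $\overline W$ lie in $[0,1]$, and the eigenspace of $1$ consists of the constant vectors. Hence $0\le\lambda_2<1$. Taking $y=x-\bar x$, which is orthogonal to that eigenspace, we obtain
\begin{equation}\label{eq:spectral}
V(x)-D_0(x)\le\lambda_2V(x).
\end{equation}

Eqs.~\eqref{eq:step} and \eqref{eq:spectral} give $e_l\le\lambda_2e_{l-1}$, and so $e_l\le\lambda_2^{\,l}e_0\to0$. Finally, $V(a(l))$ is nonincreasing in every outcome. Its limit is nonnegative with mean at most $\inf_le_l=0$, and is therefore zero almost surely.
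\end{proof}

\subsection{Convergence Rate Analysis}

We treat the dependence on $p$ first and the averaging time second.

\subsubsection{Effect of Node Activation Probability $p$}
As in the proof of \cite[Theorem 2]{shin}, the rate is measured by the expected error reduction in one iteration from a given state $x$. By Eq.~\eqref{eq:step}, this is $D_p(x)$.

\begin{theorem}\label{thm:mono}
For every $x\in\mathbb{R}^N$ and $0\le p<p'\le1$, we have $D_p(x)\le D_{p'}(x)$. Equality holds if and only if $|x_s-x_t|$ takes the same value on all edges $(s,t)$.
\end{theorem}

\begin{proof}
The inequality follows from $\Cand_p\subseteq\Cand_{p'}$. If all edge differences agree, the two maxima coincide. Otherwise, by connectivity, there is a node $s$ for which $g_{st}(x)$ is not constant in $t\in\Ns$. With positive probability, this node wakes up, all labels fall in $(p,p')$, and $r$ minimises $g_{st}(x)$. Then $\Cand_p=\{r\}$ and $\Cand_{p'}=\Ns$, so the second maximum is strictly larger.
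\end{proof}

\begin{remark}\label{rem:equality}
The special case $D_0\le D_p\le D_1$ is the pair of inequalities in \cite[Lemma 1]{shin}. There, and in the proof of Theorem 2 of that paper, equality is said to hold only at consensus. The state $(1,-1,1,-1)$ on a four-cycle is a counterexample, and Theorem \ref{thm:mono} gives the correct condition.
\end{remark}

\subsubsection{Convergence Bound}
Fix $0<\epsilon<1$. From now on, $a(0)$ is nonconstant, and all suprema and infima over states range over nonconstant vectors. The $\epsilon$-averaging time is
\[
T_{ave}(\epsilon)=\sup_{a(0)}\,\inf\left\{l:\Pr\left(\frac{\|a(l)-\bar a\|}{\|a(0)-\bar a\|}\ge\epsilon\right)\le\epsilon\right\}.
\]
The gain over RG at iteration $l$ and its relative size are\footnote{Here $e_l>0$ for all $l$. A nonconstant state has two entries that differ from the mean. With positive probability a third node wakes up, and then at least one of these entries is unchanged.}
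\begin{equation}\label{eq:beta}
\eta_l=\E\left[D_p(a(l-1))-D_0(a(l-1))\right],\qquad
\beta_l=\frac{\eta_l}{e_{l-1}}.
\end{equation}
Writing $[l]=\{1,\dots,l\}$, we can state the main theorem.

\begin{theorem}\label{thm:main}
Let $p\in[0,1]$ and $l\ge1$. For every nonconstant $a(0)$, we have $0\le\beta_l<\lambda_2$ and
\begin{equation}\label{eq:tail}
\Pr\left(\frac{\|a(l)-\bar a\|}{\|a(0)-\bar a\|}\ge\epsilon\right)
\le\epsilon^{-2}\prod_{i=1}^l(\lambda_2-\beta_i)
\le\epsilon^{-2}\Big(\lambda_2-\min_{i\in[l]}\beta_i\Big)^l .
\end{equation}
The number $\beta(p)=\inf_{a(0)}\min_{i\in[l]}\beta_i$ does not depend on $l$, and
\begin{equation}\label{eq:main}
T^{SGG}_{ave}(\epsilon)\le
\left\lceil\frac{3\log\epsilon^{-1}}{\log\left[(\lambda_2-\beta(p))^{-1}\right]}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
By Eqs.~\eqref{eq:step} and \eqref{eq:spectral}, $\beta_l\ge0$ and
\[
0<e_l=\E\left[V(a(l-1))-D_0(a(l-1))\right]-\eta_l\le(\lambda_2-\beta_l)\,e_{l-1}.
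\]
In particular, $\beta_l<\lambda_2$. Markov's inequality bounds the probability in Eq.~\eqref{eq:tail} by $e_l/(\epsilon^2e_0)$, so iterating this recursion proves Eq.~\eqref{eq:tail}.

For every $l$, we have
\begin{equation}\label{eq:worst}
\beta(p)=\inf_x\frac{D_p(x)-D_0(x)}{V(x)}.
\end{equation}
Indeed, call the right side $b$. Taking expectations in $D_p-D_0\ge bV$ gives $\beta_i\ge b$ for all $i$, while the ratio at $x$ equals $\beta_1$ for $a(0)=x$. Hence, for all $a(0)$ and $l$, the probability in Eq.~\eqref{eq:tail} is at most $\epsilon^{-2}(\lambda_2-\beta(p))^l$. This is at most $\epsilon$ when $l$ equals the right side of Eq.~\eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:reading}
Theorem \ref{thm:main} has the same constants as \cite[Theorem 3]{shin}. To compare the notation, condition on $s$ and $\As$ and write $d_s=|\Ns|$:
\[
D_p(x)=\frac1N\sum_{s=1}^N\Bigg[\sum_{\emptyset\ne B\subseteq\Ns}p^{|B|}(1-p)^{d_s-|B|}\max_{t\in B}g_{st}(x)
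+\frac{(1-p)^{d_s}}{d_s}\sum_{t\in\Ns}g_{st}(x)\Bigg].
\]
This expansion, which our proofs do not use, shows that the expression for $\eta_l$ in \cite[Eq.~(30)]{shin} is $D_p(a(l-1))-D_0(a(l-1))$. Our statement differs from the printed one in three respects.
\begin{enumerate}
\item That expression is random, and the recursion for $e_l$ requires its expectation. Eq.~\eqref{eq:beta} includes it, as does \cite[Theorem 2]{ustebay} for $p=1$.
\item The printed bound contains $\min_{i\in[l]}\beta_i$ with $a(0)$ and $l$ unspecified, although $T_{ave}$ is a supremum over $a(0)$. Eq.~\eqref{eq:main} takes the worst initial state on both sides, and then any $l$ gives the same bound. Eq.~\eqref{eq:tail} retains the estimate for each individual $a(0)$ and $l$.
\item The printed bound has no ceiling, and in that form it is false. We have $T_{ave}(\epsilon)\ge1$ for all $\epsilon<1$, whereas the unrounded expression tends to $0$ as $\epsilon\to1$.
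\end{enumerate}
\end{remark}

\subsection{Convergence Rate Comparison}

It remains to compare the bounds for the three algorithms. The bound for GG in \cite{shin} has a second correction $\min_{i\in[l]}\xi_i$. Here $\xi_i$ is defined like $\beta_i$, with $D_1-D_p$ in place of $D_p-D_0$ and along the GG process. By the argument for Eq.~\eqref{eq:worst}, the infimum of this correction over initial states is
\[
\xi(p)=\inf_x\frac{D_1(x)-D_p(x)}{V(x)}.
\]
Put $\tau(\rho)=3\log(1/\epsilon)/\log(1/\rho)$ for $0<\rho<1$. The three bounds are
\[
\mathcal{U}_{RG}(\epsilon)=\tau(\lambda_2),\qquad
\mathcal{U}_{SGG}(\epsilon)=\tau(\lambda_2-\beta(p)),\qquad
\mathcal{U}_{GG}(\epsilon)=\tau(\lambda_2-\beta(p)-\xi(p)).
\]

\begin{theorem}\label{thm:compare}
For every $p\in[0,1]$ and $0<\epsilon<1$, each of these numbers, rounded up, bounds the $\epsilon$-averaging time of the corresponding algorithm, and
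\[
\mathcal{U}_{GG}(\epsilon)\le\mathcal{U}_{SGG}(\epsilon)\le\mathcal{U}_{RG}(\epsilon).
\]
Moreover, $\mathcal{U}_{SGG}(\epsilon)$ is nonincreasing in $p$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:mono} and Eq.~\eqref{eq:worst}, $\xi(p)\ge0$ and $\beta(p)$ is nondecreasing. A sum of infima is at most the infimum of the sum, so
\[
0=\beta(0)\le\beta(p)\le\beta(p)+\xi(p)\le\beta(1)<\lambda_2 .
\]
Since $\tau$ is increasing, all the assertions follow from this chain and Theorem \ref{thm:main}, applied with activation probabilities $0$, $p$ and $1$.
\end{proof}

\begin{remark}
As in \cite{shin}, Theorem \ref{thm:mono} compares single iterations from a common state, and Theorem \ref{thm:compare} compares upper bounds. Neither asserts an ordering of the actual averaging times.
\end{remark}

\section{Conclusions}
\label{sec:concl}

This paper gave a short proof of the averaging-time bound for asynchronous SGG on a connected network, together with the three accompanying theorems of \cite{shin}. Choosing the neighbour with the smallest label when none is active leaves the distribution of the process unchanged and makes the candidate sets nested. The comparisons with RG, with GG and between activation probabilities then all follow from the fact that a maximum cannot decrease when its set is enlarged.

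\end{document}
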